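# Minimal Actuator Deletion for Network Controllability: Running Time versus Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest set of actuators whose loss destroys structural controllability measures how robust a network is. Zhang and Zhou showed that computing it is strongly NP-hard. We determine how much time is needed to approximate it. For $q$ inputs and $1\le R\le q$, ratio $q/R$ can be attained in time $2^{O(R)}$ times a polynomial. Our main result is that this is essentially optimal under the Exponential Time Hypothesis (ETH). For every $\varepsilon>0$ there is a $C$ such that, on networks with $n$ states and $n$ inputs, ratio $n/R$ cannot be attained in time $2^{R^{1-\varepsilon}}$. This holds for every well-behaved function $R(n)$ between $2^{C(\log\log n)^2}$ and $n$, even for strongly connected networks with one unit-cost input per state. In particular, under ETH the best polynomial-time ratio on these networks lies between $n/2^{O((\log\log n)^2)}$ and $O(n/\log n)$.

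## I. Introduction

Structural controllability [2] certifies from the wiring diagram alone that a linear network can be steered, and it is a standard tool for large networks with unknown link weights [3]. Since actuators fail or come under attack, one wants to know how many losses a network can survive. This paper asks two questions: 1) how well can this number be estimated in polynomial time? 2) how much does the estimate improve when more time is allowed?

Zhang and Zhou [1] studied link insertion, link deletion and actuator deletion. For actuator deletion they proved strong NP-hardness and gave no general approximation guarantee. Zhang, Xia and Liu [4] proved NP-hardness for the dual problem of counting sensors. Both problems are close to the girth of a structured matrix, whose exact computation has long been known to be hard [5]. Joret and Vetta [6] related the task of lowering the rank of a transversal matroid by a prescribed amount to densest $k$-subgraph. For the numerical analogue, the sparsest vector in a real subspace, Bhattiprolu et al. [7] obtained the factor $n^{c/\log\log n}$, assuming NP has no randomized subexponential algorithms. That reduction depends on the values of the matrix entries, which a structured system does not specify. We know of no published near-linear lower bound on the ratio for structural actuator deletion.

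We prove the following for networks with $n$ states and $n$ inputs.

i) Under ETH, ratio $n/R$ requires time $2^{R^{1-\varepsilon}}$ for all well-behaved $R$ from $2^{C(\log\log n)^2}$ to $n$, where $C$ depends on $\varepsilon$.

ii) Time $2^{O(R)}\mathrm{poly}(n)$ suffices, for arbitrary nonnegative costs.

iii) Consequently, under ETH, for fixed $0<\alpha<1$ the optimal approximation exponent in time $2^{O(n^\alpha)}$ is $1-\alpha$.

The contribution is the lower bound. The algorithm uses a familiar grouping idea [9]. A trade-off of the same kind is known for independent set [8].

The lower bound comes from one reduction. It turns a formula with $u$ clauses into a network of almost any prescribed size $n$, whose optimum is either at most $u^{1+\varepsilon}$ or at least $n/u^{\varepsilon}$. Several ingredients are borrowed. Recursion on lists of locally consistent labels appears in [10]. Lemma 2 is a form of the Kalev–Ta-Shma expander theorem [11]. Lemma 3 adapts the lossless expander constructions of [12]–[14], with a small-bias generator in the style of [15]. Lemma 5 is an erasure version of tensor code testing [16], and the arithmetization follows [17], [18]. We prove the versions that we use.

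Section II gives the definitions. Section III states the results and presents the algorithm. Section IV develops the tools, Section V gives the reduction, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Concepts in Graph Theory

A *Hall violator* in a bipartite graph is a set $S$ of left vertices with fewer than $|S|$ neighbors.

A *face* of a grid $\Lambda^m$ is obtained by fixing some coordinates. Its *direction* is the set of free axes. Faces of dimension $0,1,2,3$ are *points*, *lines*, *planes* and *cubes*. If $\Lambda$ lies in a field, a nonzero polynomial of individual degree below $d$ vanishes on at most a fraction $md/|\Lambda|$ of the grid. Expectations are uniform, and logarithms are binary.

### B. Structural Controllability

Let $(\bar A,\bar B)$ be the sparsity pattern of a linear system with $n$ states and $q$ inputs. It is structurally controllable if and only if every state is reachable from an input and the states can be matched to distinct in-neighbors among the states and inputs ([2]; see [1, Lemma 1]).

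**Lemma 1.** Take an $n$-vertex bipartite graph with nonempty sides and no isolated left vertex. One can construct a strongly connected $\bar A$ such that the least number of inputs whose deletion makes $(\bar A,I_n)$ structurally uncontrollable is the size of a smallest Hall violator, or $n$ if there is none.

**Proof:** The states are the vertices. The in-neighbors of a left vertex are its neighbors in the graph, and every state is an in-neighbor of every right vertex. This digraph is strongly connected, so reachability survives as long as one input remains. A state that keeps its input can be matched to it. By Hall's theorem, the matching condition therefore fails exactly when some set $S$ of states without inputs has fewer than $|S|$ in-neighbors. Such a set contains no right vertex. ∎

### C. Problem Statements

**Problem 1** (Minimal cost actuator deletion; Problem 3 of [1]). Given a structurally controllable $(\bar A,\bar B)$ with nonnegative input costs, find a cheapest set of inputs whose deletion makes it structurally uncontrollable.

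Write OPT for the optimum. Call an instance *simple* if $\bar B=I_n$, all costs are $1$, and $\bar A$ is strongly connected.

By the sparsification lemma [19], ETH implies that 3SAT with $u$ clauses has no deterministic $2^{o(u)}$-time algorithm. An integer function $R(n)$ is *well-behaved* if it is computable in time $\mathrm{poly}(n)$ and $R(n+1)\le R(n)^{1+o(1)}$.

## III. Minimal Cost Actuator Deletion Problem

**Theorem 1.** Assume ETH. For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $R$ be well-behaved, with $2^{C(\log\log n)^2}\le R(n)\le n$ for large $n$. Then no algorithm approximates Problem 1 on simple instances within $n/R(n)$ in time $2^{R(n)^{1-\varepsilon}}\mathrm{poly}(n)$.

The proof uses the following reduction, established in Section V.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\Phi$ be a 3-CNF formula with $u$ clauses, $u$ sufficiently large, and let $n$ satisfy
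$$u^{1+\varepsilon}\le n,\qquad 2^{C(\log\log n)^2}\le u .$$
In deterministic time $\mathrm{poly}(n)$ one can construct a simple instance with $n$ states such that $\mathrm{OPT}\le u^{1+\varepsilon}$ if $\Phi$ is satisfiable, and $\mathrm{OPT}\ge n/u^{\varepsilon}$ otherwise.

**Proof of Theorem 1:** Let $C$ be twice the constant of Theorem 2 for $\varepsilon/3$. Given $\Phi$, take the least $n$ with $R(n)\ge u^{1+\varepsilon}$. Then $R(n)\le u^{1+\varepsilon+o(1)}\le u^2$, so Theorem 2 applies with $\varepsilon/3$. If $\Phi$ is satisfiable, the supposed algorithm returns a set of size at most $n/u^{2\varepsilon/3}$. Otherwise every solution has size at least $n/u^{\varepsilon/3}$. Both $R(n)^{1-\varepsilon}$ and $\log n$ are $o(u)$, so this contradicts ETH. ∎

We turn to the matching upper bound.

> **Algorithm 1** (parameter $R$). If $R>q/6$, try all sets of inputs. Otherwise do the following for each input cost $c^*$, and return the cheapest feasible set found.
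> 1. Ignore the inputs costing more than $c^*$. Let $S_0$ consist of those costing at most $c^*/(3R)$.
> 2. Sort the rest into $\lceil\log 3R\rceil$ classes, within which costs differ by a factor of at most $2$.
> 3. Cut each class into groups of $\lfloor q/(3R)\rfloor$ inputs, the last possibly smaller.
> 4. Test $S_0$ together with every union of groups.

**Theorem 3.** For $1\le R\le q$, Algorithm 1 has ratio $q/R$ and running time $2^{O(R)}$ times a polynomial in the input length.

**Proof:** The case $R>q/6$ is clear. Otherwise there are at most $6R+\lceil\log 3R\rceil$ groups, which gives the running time. Let $c^*$ be the largest cost in an optimal set. Then $S_0$ costs at most $q\,\mathrm{OPT}/(3R)$, and the groups meeting the optimal set cost at most $2q\,\mathrm{OPT}/(3R)$. Together they contain the optimal set, so they are feasible. ∎

**Corollary 1.** On simple instances:

i) Ratio $O(n/\log n)$ is attainable in polynomial time. Under ETH, ratio $n/2^{C(\log\log n)^2}$ is not, for some constant $C$.

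ii) For fixed rational $\alpha\in(0,1)$, ratio $n^{1-\alpha}$ is attainable in time $2^{O(n^\alpha)}$. Under ETH, no smaller exponent is.

iii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

**Proof:** The algorithms come from Theorem 3. For i), use Theorem 1 with $\varepsilon=1/2$ and $R=2^{C'\lceil\log\log n\rceil^2}$ for a large integer $C'$. For ii), use $R=\lceil n^{\alpha'}\rceil$ with rational $\alpha'>\alpha$, and choose $\varepsilon$ so that $\alpha'(1-\varepsilon)>\alpha$. For iii), use Theorem 2 with $n$ a large fixed power of $u$. ∎

**Corollary 2.** These lower bounds, and Theorem 1, also hold for minimal cost link deletion (Problem 2 of [1]).

**Proof:** In a simple instance, give input links cost $1$ and state links cost $n+1$. Any solution that uses a state link can be replaced by the cheaper set of all input links. ∎

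## IV. Lossless Maps and Lists on Grids

Let $F=\mathbb F_p$ with $p$ prime.

### A. Two Lossless Maps

**Lemma 2.** Let $Z\subseteq F[Y]$ consist of at most $K$ polynomials of degree below $N\le p$. Let $Z_\lambda$ be the set of their residues modulo $(Y-\lambda)^r$. Then
$$\sum_{\lambda\in F}\bigl(|Z|-|Z_\lambda|\bigr)\le 2Nr(2K)^{1/r}|Z| .$$

**Proof:** Put $e=\lfloor(2K)^{1/r}\rfloor$ and $E=Nre$. We may assume $Z\neq\emptyset$ and $e<p$. For $Q(Y,U_0,\dots,U_{r-1})$ write $Q[f]=Q(Y,f,f',\dots,f^{(r-1)})$.

Allow $Q$ degree below $E$ in $Y$ and at most $e$ in each $U_j$. It then has more than $2KE$ coefficients, and $\deg Q[f]<2E$. Hence some $Q_0\ne0$ has $Q_0[f]=0$ for all $f\in Z$.

Obtain $Q_{i+1}$ by differentiating $Q_i$ in the highest $U_j$ occurring in it. As $e<p$, this sequence ends in a nonzero polynomial in $Y$ alone. Let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $\lambda$ *good* for $f$ if $Q_{i(f)+1}[f](\lambda)\ne0$. Fewer than $2E$ values are not good for $f$.

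It remains to show that distinct $f,\tilde f$ for which $\lambda$ is good have distinct residues. Suppose the residues agree. Then $Q_i[f](\lambda)=Q_i[\tilde f](\lambda)$ for all $i$, so $i(f)=i(\tilde f)=:i$. Let $U_j$ be the highest variable of $Q_i$, and let $\mu$ be the order of $\tilde f-f$ at $\lambda$. Then $j<r\le\mu<p$.

Expand $Q_i[\tilde f]-Q_i[f]$ in the derivatives of $\tilde f-f$. The term $Q_{i+1}[f]\,(\tilde f-f)^{(j)}$ has order exactly $\mu-j$ at $\lambda$, and every other term has higher order. This contradicts $Q_i[\tilde f]=Q_i[f]=0$. ∎

The next map shortens a vector $w$ by moving part of its information into an *offset* $\omega$, whose length stays fixed. Let $\Omega=F^t$, and let $s\ge160$ be a multiple of $4$. For $w\in F^s$ and $(\nu,\mu)\in F^2$, define
$$g(w)=\sum_{i=1}^{s/2}w_{2i}\,(1,w_{2i-1},\dots,w_{2i-1}^{t-1}),\qquad 
\Psi_{\nu,\mu}(\omega,w)=\bigl(\omega+\nu g(w),\ w\bmod (Y-\mu)^{3s/4}\bigr).$$
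In the last component, $w$ is read as a polynomial of degree below $s$.

**Lemma 3.** If $1\le t\le p^{1/5}$, and $L\subseteq\Omega\times F^s$ has $|L|\le|\Omega|$, then
$$\mathbb E_{\nu,\mu}|\Psi_{\nu,\mu}(L)|\ge(1-2s^2p^{-1/6})|L| .$$

**Proof:** We may assume $s\le p$. A nonzero polynomial of degree below $t$ has fewer than $t$ roots. So every nontrivial character of $\Omega$ has mean on $g(w)$ of absolute value at most $(t/p)^{s/2}\le p^{-2s/5}$.

Put $\Theta=p^{3s/5+3}$. Let $B_\nu$ be the set of values that $\omega+\nu g(w)$ takes more than $\Theta$ times on $L$, so $|B_\nu|\le|L|/\Theta$. Call an element of $L$ *$\nu$-heavy* if it maps into $B_\nu$. For $\nu\ne\nu'$, the expander mixing lemma bounds the number of elements heavy for both by
$$p^s\Bigl(\frac{|B_\nu||B_{\nu'}|}{|\Omega|}+p^{-2s/5}\sqrt{|B_\nu||B_{\nu'}|}\Bigr)\le\frac{2|L|}{p^3}.$$
Thus at most $|L|/p$ elements are heavy for two or more values of $\nu$. On average over $\nu$, at most $2|L|/p$ elements are $\nu$-heavy.

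The other elements lie in fibers of size at most $\Theta$, and the vectors $w$ within a fiber are distinct. Apply Lemma 2 to each fiber, with $r=3s/4$. Since $(2\Theta)^{1/r}\le p^{5/6}$, the average further loss is at most $\frac32s^2p^{-1/6}|L|$. ∎

### B. From Lists to Sheets

Let $m\ge3$. Suppose that each face of $\Lambda^m$ of dimension at most $3$ has a set of possible labels, with restriction maps to subfaces that compose consistently.

Give each cube $\tau$ a finite list $L_\tau$. For a line or plane $\varphi$, let $L_\varphi$ consist of the restrictions from all cubes containing $\varphi$. For a point $z$, let $L_z$ be any finite set containing all restrictions to $z$. Assume that, for some $\delta\le1/2$, every line, plane and cube satisfies
$$\mathbb E_{z\in\varphi}\,\bigl|\{v|_z:v\in L_\varphi\}\bigr|\ge(1-\delta)|L_\varphi|. \tag{1}$$
Put $c=\mathbb E_z|L_z|$, $\ell=\mathbb E_\tau|L_\tau|$ and $\beta=c-\ell+2\delta\ell$. From $c\ge(1-\delta)\ell$ we get
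$$\delta\ell\le\beta,\qquad|c-\ell|\le\beta,\qquad\delta c\le2\beta. \tag{2}$$

Call $a\in L_z$ *regular* if the list of every line, plane and cube containing $z$ has exactly one label restricting to $a$. We call this the label *through* $a$.

For $a\in L_x$, define a partial function $f_{x,a}$, called a *sheet*, as follows. Given $z$, walk through the points $z^i=(z_1,\dots,z_i,x_{i+1},\dots,x_m)$, starting at $z^0=x$ with value $a$. At step $i$, take the label through the current value on the line of direction $i$, and restrict it to $z^i$. If all values met are regular, $f_{x,a}(z)$ is the last one. Otherwise it is undefined. If $z$ is in the domain, so is each $z^i$, with the value met there. Let $\eta_{x,a}$ be the fraction of the grid outside the domain.

**Lemma 4.**

i) Sheets $f_{x,a}$ and $f_{x,a'}$ with $a\neq a'$ differ wherever both are defined.

ii) Let $z,z'$ be points of a line that lie in the domain of a sheet $f$. On every face of dimension at most $3$ containing this line, the labels through $f(z)$ and $f(z')$ coincide.

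iii) $\mathbb E_x\sum_{a\in L_x}\eta_{x,a}\le4m^7\beta$.

**Proof:** i) Each step between regular values is reversible.

ii) Let the line have direction $j$. We claim that for each $i\ge j$, the values at $z^i$ and $z'^i$ are restrictions of one listed label of their line of direction $j$. For $i=j$ this is the definition of the walk.

For $i>j$, take the label through the value at $z^{i-1}$ on the plane of direction $\{i,j\}$. By regularity and induction, it is also the label through the value at $z'^{i-1}$. Both walks therefore use restrictions of it at step $i$, which proves the claim.

Finally, the label through $f(z)$ on a larger face restricts to the line label through $f(z)$, and hence to $f(z')$.

iii) Let $\ell_J$ be the mean list size in direction $J$. By (1), $(1-\delta)\ell_J\le c$. So by (2), $\delta\ell_J\le4\beta$ and $\ell_J\le c+4\beta$.

For $|J|=3$, the nonnegative numbers $c-(1-\delta)\ell_J$ have mean at most $\beta$, so each is at most $m^3\beta$. If $J\subset J'$ and $|J'|=3$, then (1) gives $\ell_J\ge(1-\delta)\ell_{J'}$. Hence $\ell_J\ge c-m^3\beta$ for all $J$.

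A list of $k$ labels with $k'$ distinct restrictions to $z$ takes at least $2k'-k$ values exactly once. In direction $J$, the mean number of elements of $L_z$ not taken exactly once is therefore at most
$$c-(1-2\delta)\ell_J\le(m^3+8)\beta .$$
Summing over directions, $L_z$ has at most $2m^6\beta$ irregular elements on average.

Each regular element accounts for exactly one label of a line. So at a random point of a random line of a given direction, on average at most $(4+2m^6)\beta\le3m^6\beta$ line labels have an irregular restriction. For fixed $x$ and $z$, the surviving walks use distinct line labels at each step. The mean number of walks lost is thus at most $2m^6\beta+3m^7\beta\le 4m^7\beta$. ∎

### C. From Sheets to Polynomials

In this subsection, *low degree* means individual degree below $d$, and polynomials may be vector-valued. Let $\Lambda\subseteq F$ have size $D$.

**Lemma 5.** Let $f$ be defined on a set $Z\subseteq\Lambda^m$ of density $1-\eta$. Suppose that:

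- each line meeting $Z$ is assigned a low degree polynomial that agrees with $f$ on its points in $Z$;
- whenever a subset of $Z$ in a plane is connected by axis-parallel steps, one low degree polynomial on that plane restricts to the assigned polynomials of all its lines meeting the subset.

If $\zeta:=\eta+md/D\le1/(32m)$, then $f$ is defined and equals one low degree polynomial on all but a fraction $2m\zeta$ of the grid.

**Proof:** Write $\|\cdot\|$ for density. Suppose $G,B\subseteq\Lambda^m$ are disjoint, and each line meeting $B$ has fewer than $d$ points in $G$. A coordinate-by-coordinate path from a point of $G$ to a point of $B$ either leaves $G\cup B$ or steps from $G$ to $B$. Taking independent random endpoints gives
$$\|G\|\,\|B\|\le(m-1)\bigl(1-\|G\cup B\|\bigr)+md/D. \tag{3}$$

We use induction on $m$, the case $m=1$ being trivial. By averaging, there is a set $A$ of $d$ values $a$ for which the slice $z_m=a$ has undefined fraction at most $\eta+d/D$. Induction gives polynomials $P_a$ on these slices, each with exceptional fraction at most $2m\zeta$.

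Call $y\in\Lambda^{m-1}$ *good* if $(y,a)\in Z$ for more than half of the $a\in A$. All but a fraction $2\zeta$ are good. For good $y$, let $f_y$ be the polynomial assigned to the line $\{y\}\times\Lambda$. Put
$$B_a=\{y\text{ good}:f_y(a)\ne P_a(y)\},\qquad\text{so that }\ \|B_a\|\le2m\zeta .$$

Any two good points $y,y'$ have a common $a$ with $(y,a),(y',a)\in Z$. By the second hypothesis, $f_y(a)-P_a(y)$ is therefore of low degree in $y$ on the good points of any line. So (3) applies in dimension $m-1$ to any union $B$ of sets $B_a$, with $G$ the other good points. It gives $\|G\|\|B\|\le2m\zeta$.

Add the sets $B_a$ one at a time. If $\|B\|\le1/8$ before an addition, then $\|B\|\le1/4$ after it. Hence $\|G\|\ge1/2$, and in fact $\|B\|\le4m\zeta\le1/8$. The whole union thus has density at most $1/8$.

Let $P$ interpolate the $P_a$. For good $y$ outside this union, $P(y,\cdot)=f_y$. So $G=\{z\in Z:f(z)=P(z)\}$ has density at least $1/2$. Now (3) with $B=Z\setminus G$ gives $\eta+\|B\|\le2m\zeta$. ∎

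## V. Reduction from 3SAT

### A. Label Systems

Fix $\Omega=F^t$ and $K\le|\Omega|$. A *label* is a pair $(\omega,w)\in\Omega\times F^T$, consisting of an offset and *data*. Shorter data are padded with zeros. A *stage* is a map
$$(\omega,w)\mapsto\Bigl(\omega+\sum_{i,j}g_{ij}(w_i,w_j),\ Uw\Bigr),$$
where $U$ is linear and the $g_{ij}:F^2\to\Omega$ are arbitrary. Each $\Psi_{\nu,\mu}$ is a stage.

**Definition 1.** A *label system* with parameters $(T,\Delta,\Gamma,W)$ has upper and lower nodes with positive integer weights $\mathrm{wt}(\cdot)$, and arcs from upper to lower nodes, possibly parallel. It satisfies the following.

- The allowed labels of an upper node are defined by constraints on at most three data coordinates each. The upper weights sum to at most $W$.
- Each arc carries a composition of at most $\Gamma$ stages, and each lower node has an incoming arc.
- The weights of the heads of the arcs leaving an upper node $A$, counted with multiplicity, sum to at most $\Delta\,\mathrm{wt}(A)$.
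- A lower node is *ordinary* or a *test*. At an ordinary node every label is *charged*. At a test, a label is charged if its offset lies in a specified set. Arcs into tests output data supported on the first $160$ coordinates.

An *assignment* $L$ gives each upper node $A$ a set $L_A$ of allowed labels. Each lower node receives all their images along its arcs. Define
$$\mathrm{size}(L)=\sum_A\mathrm{wt}(A)|L_A|,\qquad 
\mathrm{cost}(L)=\sum_b\mathrm{wt}(b)\cdot\#\{\text{distinct charged labels received by }b\}.$$

**Definition 2.** A system is *$k$-complete* if some $L$ with all $|L_A|\le k$ has $\mathrm{cost}(L)<\mathrm{size}(L)$. It is *$\gamma$-sound* if $\mathrm{cost}(L)\ge(1+\gamma)\,\mathrm{size}(L)$ whenever $\sum_A|L_A|\le K$.

In the final bipartite graph, size will count left vertices and cost will count their neighbors. We first build a system with few nodes and long data, and then shorten the data to constant length.

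### B. Encoding a Formula

Let $\varepsilon_0\in(0,1)$ be a small constant, and take $C=16/\varepsilon_0^4$ in Theorem 2. Put
$$a=\lceil\varepsilon_0\sqrt{\log u}\rceil,\quad m=\lceil\log(4u)/a\rceil,\quad d=2^{a+2},\quad D=\lceil d^{1+\varepsilon_0}\rceil,\quad r=\lceil\log2n\rceil .$$
Then
$$m=d^{o(1)},\qquad r\le4d^{\varepsilon_0/4},\qquad D^m\le u^{1+\varepsilon_0+o(1)}. \tag{4}$$
Let $p$ be a prime in $[d^{c_0},2d^{c_0}]$, for a large absolute constant $c_0$. Let $K=p^{t-7}$, where $D^m\le K$ and $p^t\le n$. Thus $t\le p^{1/5}$. We fix $c_0$ and $t$ in Section V-D.

**Lemma 6.** From $\Phi$ one can construct a label system with
$$T=d^{O(1)},\qquad\Delta=m^3,\qquad\Gamma=O(\log d),\qquad W=p^{O(\log d)}.$$
It is $D^m$-complete if $\Phi$ is satisfiable, and $\gamma_0$-sound otherwise, where $1/\gamma_0$ is an integer bounded by $d^{o(1)}$. The implied constants are absolute and independent of $c_0$.

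**Proof:** *Equations.* Identify $I=\{0,\dots,2^a-1\}\subset F$ with $\{0,1\}^a$. By repeating literals and clauses, arrange that the literal occurrences are indexed by $I^m$, with four per clause, distinguished by the first two bits. Let $\sigma$ be a permutation that cycles through the occurrences of each variable.

By Beneš routing [20], one can efficiently write $\sigma=\sigma_1\cdots\sigma_{2am-1}$, where each $\sigma_i$ either fixes an index or flips one bit of it, the bit depending only on $i$. Let $\chi_i:I^m\to\{0,1\}$ indicate where $\sigma_i$ flips. Let $\chi_0$ give the value that makes each literal true. We call the $\chi_i$ the *tables*.

Let $S_i$ denote precomposition with the bit flip of $\sigma_i$. Let $\mathcal S$ consist of the four analogous operators that flip a subset of the first two bits. Then $\Phi$ is satisfiable exactly when some functions $\psi_i:I^m\to F$ satisfy
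$$\begin{gathered}
\psi_0^2-\psi_0=0,\qquad\psi_{2am-1}-\psi_0=0,\qquad\prod_{S\in\mathcal S}S(\psi_0-\chi_0)=0,\\
\psi_i-\psi_{i-1}-\chi_i\,(S_i\psi_{i-1}-\psi_{i-1})=0\quad(1\le i<2am).
\end{gathered}\tag{5}$$

Identify functions with their interpolants of individual degree below $|I|$. Each flip operator acts on one axis. Extend it to all polynomials by evaluating that variable on $I$, permuting the values, and interpolating. Each left side $E$ in (5) involves flips on at most one axis, which we call its axis. If it has no flips, we give it axis $1$.

The expression $E$ vanishes on $I^m$ exactly when there is an identity
$$E=\sum_{j=1}^m Q_{E,j}\prod_{y\in I}(X_j-y). \tag{6}$$
For a solution of (5), division gives quotients $Q_{E,j}$ of individual degree below $d$.

Consider vectors $P$ of polynomials of individual degree below $d$, with one component for each $\psi_i$, each $\chi_i$ and each $Q_{E,j}$. The formula is satisfiable exactly when some $P$ satisfies all identities (6) and has the true tables as its $\chi$-components.

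*Labels on faces.* Take $\Lambda\subseteq F$ of size $D$. Put $H=(m+2)r$ and
$$M_{\lambda,i}(Y)=\bigl(Y^{iH}\bmod(Y-\lambda)^r\bigr)+\lambda^i(Y-\lambda)^r\qquad(0\le i<d).$$
A label on a face of direction $J$ is an array of polynomials in $Y$ of degree at most $(m-|J|)r$. It is indexed by a component of $P$ and an exponent vector in $\{0,\dots,d-1\}^J$.

To restrict axis $j$ to $\lambda$, write the array as $(v_{\alpha,i})$, where $i$ is the exponent for that axis, and form $(\sum_iM_{\lambda,i}v_{\alpha,i})_\alpha$. These maps commute.

The coefficients of $Y^{(m-|J|)r}$ form a vector polynomial in the free variables, the *leading part* of the label. The coefficient of $Y^r$ in $M_{\lambda,i}$ is $\lambda^i$, so restriction acts on leading parts by ordinary substitution.

We next check (1). Given at most $K$ arrays, choose polynomials $\theta_\alpha$ of degree below $2r$ such that $v\mapsto(\sum_\alpha\theta_\alpha v_{\alpha,i})_i$ is injective on them. They exist because a random choice merges a given pair with probability at most $p^{-2r}<K^{-2}$.

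The polynomials $\sum_{i,\alpha}Y^{iH}\theta_\alpha v_{\alpha,i}$ are then distinct and have degree below $dH$. Their residues modulo $(Y-\lambda)^r$ are determined by the restrictions to $\lambda$. By Lemma 2, a random $\lambda\in\Lambda$ loses a fraction at most $4dHr/D$. Restricting up to three axes in turn gives (1), with
$$\delta=12dHr/D=O(md^{-\varepsilon_0/2}).$$

*The upper node and the ordinary node.* There is one upper node. Its data consist of a cube $\tau$, an array $v$ on $\tau$, and the wire values of a circuit with input $(\tau,v)$.

The circuit checks that its input is well formed. It also checks that the leading part of $v$ satisfies, at every point of $\tau$, each identity (6) whose axis is free in $\tau$. For each of the $D^3$ points $z\in\tau$, it computes $z$, $v|_z$, and the base-$p$ digits of the index of $z$ in $\{0,\dots,D^m-1\}$.

With arbitrary gates $F^2\to F$, size $d^{O(1)}$ suffices. Correct and accepting wire values are described by constraints on three coordinates, and they are determined by $(\tau,v)$.

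There is one ordinary lower node. It has $D^3$ arcs, one for each position in a cube, which output $(\omega;z,v|_z)$.

*The tests.* These compare the claimed tables with the true ones. Put $t_1=\lceil\log_pD^m\rceil+2$, and write $\Omega=\Omega_1\times\Omega_2$ with $\Omega_1=F^{t_1}$.

For a table index $i$, let $e\in F^{t_1-1}$ list the digits of $z$, followed by the $\chi_i$-component of the leading part of $v|_z$. Put $e_0=0$. A test is indexed by $i$, by $j\in\{0,\dots,t_1-1\}$, and by a sequence of seeds $(\nu,\mu)$. Each of its $D^3$ arcs acts as follows.

1. It adds $(e,e_j)$ to $\omega_1$ and keeps the data $(z,v|_z)$.
2. While the data are longer than $160$, it pads their length to a multiple of $4$ and applies $\Psi_{\nu,\mu}$ to $\omega_2$ and the data, using the next seed.

This takes $O(\log d)$ stages. A label is uncharged exactly when its $\Omega_1$-part has the form $(e',e'_j)$, where $e'$ lists the digits of some point followed by the true value of $\chi_i$ there.

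Put $C_0=257m^8+8am(m+2)$ and $\gamma_0=1/(6C_0)$. For large $u$ we have $\delta\le\gamma_0$. Give the upper node weight $(1+\gamma_0)D^3$ and the ordinary node weight $\binom m3$. Divide a further weight $\binom m3$ equally among the tests. Clearing denominators gives the stated parameters. Below we use the unscaled weights and measure size and cost in units of $\binom m3D^m$.

*Completeness.* Take $\omega=0$, and restrict the coefficient array of a correct $P$ to all cubes. This uses at most $D^m$ labels, and no test is charged. The cost is $1$ and the size is $1+\gamma_0$.

*Soundness.* Let $\Phi$ be unsatisfiable, and let $L$ have at most $K$ labels. Apply Lemma 4 separately for each offset $\omega$, and let $c,\ell,\beta$ be the sums over all offsets.

Call a sheet *large* if its undefined fraction is at most $1/(64m)$. By Lemma 4 iii), Markov's inequality and (2), we can choose a base point for each $\omega$ so that the total number $N$ of large sheets satisfies
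$$N\ge\ell-257m^8\beta. \tag{7}$$
These sheets give disjoint sets of labels at the ordinary node, which receives at most $KD^3$ labels. Hence $N\le2KD^{3-m}\le|\Omega_2|$.

By Lemma 4 ii), Lemma 5 applies to the leading part of a large sheet. That part therefore equals a low degree vector $P$ on at least $15/16$ of the grid.

On a line with at least $d$ such points, the leading part of the sheet's line label is the restriction of $P$. That label comes from an allowed cube label, so $P$ satisfies on this line the identities belonging to its axis. Each identity thus holds on at least half of the grid. Its individual degree is below $4d$, and $4md/D<1/2$, so it holds identically.

Since $\Phi$ is unsatisfiable, some table component of $P$ is wrong. We claim that for some pair $(i,j)$, the sheet produces charged labels on at least half of the grid.

- If $\omega_1=0$, take a wrong table $i$. It differs from the true table on all but a fraction $md/D$ of the grid.
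- If the last coordinate of $\omega_1$ is nonzero, take $j=0$.
- Otherwise, take $j$ to be a nonzero coordinate of $\omega_1$.

In the last two cases, the result of step 1 never has the form $(e',e'_j)$. This proves the claim.

Fix $(i,j)$, and consider the charged labels produced by large sheets. Step 1 is injective on triples $(\omega;z,v|_z)$. Each sheet produces a given $\Omega_1$-part at most once, because $e$ determines $z$. So at most $N\le|\Omega_2|$ of these labels share an $\Omega_1$-part.

Apply Lemma 3 to each such class at each stage of step 2. For large $c_0$, the number of distinct labels falls by at most half on average over the seeds. There are at most $C_0/4$ pairs $(i,j)$, so the tests cost at least $N/C_0$. With (7),
$$\mathrm{cost}(L)\ge c+\ell/C_0-\beta=(1-2\delta+6\gamma_0)\ell\ge(1+\gamma_0)^2\ell=(1+\gamma_0)\,\mathrm{size}(L).\quad∎$$

### C. Shortening the Data

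**Lemma 7.** There is an absolute integer $C_*$ with the following property. Take a system with parameters $(T,\Delta,\Gamma,W)$, and let $\Delta$ and $1/\gamma$ be positive integers. Let $s$ be the least multiple of $4$ with $s\ge\max\{160,T/15\}$, and put
$$h=450\Gamma,\qquad\xi=\frac{\gamma}{8(h+1)\Delta},\qquad\delta=30s^2p^{-1/6}.$$
Suppose $t\le p^{1/5}$ and $\delta\le\xi/(8C_*)$. Then one can construct a system with parameters
$$\bigl(12s,\ 1820,\ 2,\ O(h\Delta Wp^{30}/\xi)\bigr).$$
It is $k$-complete if the original is $k$-complete and $k\le K$. It is $\xi/(4C_*+8)$-sound if the original is $\gamma$-sound.

**Proof:** *Elementary operations.* Pad the data to $15$ blocks of length $s$, constraining the padding to be zero at upper nodes. In this proof, a *record* is a label of the original system. An *operation* is a stage that reads and changes at most two blocks, and may also add to the offset.

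Every stage is a composition of at most $450$ operations. The offset part splits over the pairs of blocks. For the linear part, a $2s\times s$ matrix has rank at most $s$, so invertible row operations on pairs of blocks make $U$ block upper triangular. A block triangular map can be evaluated in place, one block entry at a time, after which we undo the row operations. The linear part uses at most $15^2$ operations.

We therefore write the map on each arc $e$ as $o_{e,h}\circ\dots\circ o_{e,1}$.

*Gadgets.* Use the grid $\Lambda^{15}$ with $\Lambda=F^2$. For a face $\varphi$, let $\mathrm{Enc}_\varphi$ apply $\Psi_{z_j}$ to the offset and block $j$, for every fixed coordinate $z_j$ of $\varphi$. These maps commute.

A label on $\varphi$ consists of an offset, a full block for each free axis, and a shortened block for each fixed axis. Restriction applies further maps $\Psi$. The data on a cube have length $3s+12\cdot\frac34s=12s$.

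Apply Lemma 3 one axis at a time, to each class of labels that agree in the other blocks. This gives (1) for lists of size at most $K$. It also gives, for every set $Z$ of at most $K$ records,
$$\mathbb E_z|\mathrm{Enc}_z(Z)|\ge(1-\delta)|Z|. \tag{8}$$
A *gadget* has an upper node for each cube and an ordinary lower node for each point, with the restrictions as arcs.

*Construction.* Replace each upper node $A$ by a gadget. A cube inherits those constraints of $A$ that involve only its three full blocks. Replace each lower node $b$ by copies $(b,z)$ of the same kind, one for each point $z$.

For each arc $e$ from $A$ to $b$, add unconstrained *chain gadgets* $(e,1),\dots,(e,h)$, and write $(e,0)=A$.

For $1\le i\le h$, choose a direction containing the blocks of $o_{e,i}$. Each cube $\tau$ of that direction in $(e,i-1)$ has an arc to each point $z\in\tau$ of $(e,i)$. The arc applies $o_{e,i}$ and then restricts to $z$.

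Each cube $\tau$ of direction $\{1,2,3\}$ in $(e,h)$ has an arc to $(b,z)$ for each $z\in\tau$. If $b$ is ordinary, this arc is restriction. If $b$ is a test, it keeps the offset and the first $160$ coordinates of block $1$. Since $g(0)=0$, in the second case it recovers exactly any record whose data are supported on those coordinates.

Put $\rho_A=\Delta\,\mathrm{wt}(A)$, and $\rho_{(e,i)}=\mathrm{wt}(b)$ for $i\ge1$. Divide the following totals equally among the corresponding nodes.

| Part | Upper weight | Lower weight |
|---|---|---|
| gadget $A$ | $C_*\rho_A+(1+\gamma/2)\,\mathrm{wt}(A)$ | $C_*\rho_A$ |
| chain gadget $v$ | $C_*\rho_v$ | $(C_*+\xi)\rho_v$ |
| copies of $b$ | none | $\mathrm{wt}(b)$ |

Multiplying by $\binom{15}3p^{30}/\xi$ makes all weights integers. The lower nodes of a gadget $v$ and of its successors weigh at most $2(C_*+1)\rho_v$ in total. The new $\Delta$ is therefore at most $4\binom{15}3=1820$. The other parameters follow directly. Below we use the unscaled weights.

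*Completeness.* Let $L$ witness completeness. Propagate each $L_A$ along its chains, and encode the resulting sets $Z_v$ on all cubes. By (8), the mean cube list of $v$ has size at least $(1-\delta)|Z_v|$, while each point list has size at most $|Z_v|$. Each copy of $b$ has at most as many charged labels as $b$ had. So the new cost minus the new size is at most
$$\mathrm{cost}(L)-(1+\gamma/2)(1-\delta)\,\mathrm{size}(L)+(h+1)\Delta(C_*\delta+\xi)\,\mathrm{size}(L)<0 .$$

*Soundness: decoding one gadget.* Take a new assignment with at most $K$ labels. Define $c_v,\ell_v,\beta_v$ for each gadget $v$ as in Section IV-B.

A regular label at $z$ determines a record. Read block $j$ from the line label through it in direction $j$, and then subtract the fifteen offset increments. On each cube $\tau\ni z$, the label through it equals $\mathrm{Enc}_\tau$ of this record. In particular, a record decoded in gadget $A$ satisfies every constraint of $A$.

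Let $\mathcal P^v_z$ be the set of records decoded at $z$. Each is represented on any cube containing $z$, so $\sum_v|\mathcal P_z^v|\le K$.

By Lemma 4 ii), the decoded record stays the same along a sheet. Hence Lemma 4 iii) gives, with $C_1=4\cdot15^7$ and independent points $x,z$,
$$\mathbb E|\mathcal P^v_x|\ge c_v-C_1\beta_v,\qquad\mathbb E|\mathcal P^v_x\setminus\mathcal P^v_z|\le C_1\beta_v. \tag{9}$$

*Soundness: following a chain.* Let $v,v'$ be consecutive gadgets joined by the operation $o$, and put $Z=o(\mathcal P_x^v)\cup\mathcal P_x^{v'}$. The list at the point $z$ of $v'$ contains $\mathrm{Enc}_z\bigl(o(\mathcal P_z^v)\cup\mathcal P_z^{v'}\bigr)$. By (8) and (9),
$$(1-\delta)\,\mathbb E|Z|\le c_{v'}+C_1(\beta_v+\beta_{v'}).$$
By (2), $\delta\,\mathbb E|Z|\le2(\beta_v+\beta_{v'})$. Subtracting $\mathbb E|\mathcal P^{v'}_x|$ gives
$$\mathbb E\,|o(\mathcal P^v_x)\setminus\mathcal P^{v'}_x|\le(2C_1+2)(\beta_v+\beta_{v'}). \tag{10}$$

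For each $x$, the sets $\mathcal P_x^A$ form an assignment of the original system with at most $K$ labels. Let $Z_b$ be the set of charged records that it sends to $b$. Let $c_b$ be the mean number of charged labels at the copies of $b$.

Summing (10) along the chains bounds the expected number of members of $Z_b$ outside $\bigcup_{e\to b}\mathcal P_x^{(e,h)}$. The remaining members number at most $K$. Apply (8) to them if $b$ is ordinary, or exact recovery if $b$ is a test, and use (9) to pass from $x$ to $z$. This yields
$$c_b\ge(1-\delta)\,\mathbb E|Z_b|-(5C_1+4)\sum_{e\to b}\sum_{i=0}^h\beta_{(e,i)} .$$

Multiply by $\mathrm{wt}(b)$ and sum over $b$. Now use the soundness of the original system, the bound $\mathbb E|\mathcal P^A_x|\ge\ell_A-(C_1+1)\beta_A$, and $\delta\le\gamma/8$. With $C_*=7C_1+6$ we obtain
$$\sum_b\mathrm{wt}(b)\,c_b\ge\Bigl(1+\frac{3\gamma}4\Bigr)\sum_A\mathrm{wt}(A)\,\ell_A-C_*\sum_v\rho_v\beta_v .$$

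Since $c_v-\ell_v=\beta_v-2\delta\ell_v$, the weights $C_*\rho_v$ in the table cancel the last sum. The new cost minus the new size is thus at least
$$\frac\gamma4\sum_A\mathrm{wt}(A)\,\ell_A+\xi\sum_{v\text{ chain}}\rho_vc_v-2\delta C_*\sum_v\rho_v\ell_v\ \ge\ \frac\xi4\sum_v\rho_v\ell_v .$$
Here we used $c_v\ge\ell_v/2$. The new size is at most $(C_*+2)\sum_v\rho_v\ell_v$, which finishes the proof. ∎

### D. Completing the Reduction

**Proof of Theorem 2:** Start with the system of Lemma 6 and apply Lemma 7 repeatedly. Each application replaces $T$ by at most $\max\{1920,\,0.82T\}$. After $O(\log d)$ applications, $T=1920$.

The first application divides $\gamma$ by $O(m^3\log d)$, and each later one divides it by an absolute constant. Throughout, $s$ and $1/\xi$ are therefore at most $d^{O(1)}$, with an exponent independent of $c_0$. A sufficiently large absolute $c_0$ makes every application valid.

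Each application multiplies $W$ by $d^{O(1)}$. The final system thus has
$$W\le2^{O(\log^2d)}=u^{O(\varepsilon_0^2)},$$
with a bound that does not depend on $t$.

Form a bipartite graph as follows. On the left put $\mathrm{wt}(A)$ copies of every allowed label of every upper node $A$. On the right put $\mathrm{wt}(b)$ copies of every charged label of every lower node $b$. Join every copy of a label to every copy of its charged images. Every upper node has an arc to an ordinary node, so no left vertex is isolated.

The graph has at most $Vp^t$ vertices, where $V=1821\,Wp^{1920}=u^{O(\varepsilon_0^2)}$. Choose $t$ maximal with $Vp^t\le n$, and add isolated right vertices until there are $n$ vertices. For $\varepsilon_0$ small enough in terms of $\varepsilon$, (4) gives
$$K\ge\frac n{Vp^8}\ge\frac n{u^{\varepsilon/2}}\ge u^{1+\varepsilon/2}\ge D^m,\qquad D^mW\le u^{1+\varepsilon}.$$
So $t$ meets the requirements of Section V-B. All tables and label sets can be enumerated in time $\mathrm{poly}(n)$.

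If $\Phi$ is satisfiable, all copies of the labels in a witness to completeness form a Hall violator. Its size is at most $D^mW\le u^{1+\varepsilon}$.

If $\Phi$ is unsatisfiable, take a set $S$ of at most $K$ left vertices, and let $L$ consist of its labels. Then $S$ has $\mathrm{cost}(L)\ge\mathrm{size}(L)\ge|S|$ neighbors. Hence every Hall violator has more than $K\ge n/u^\varepsilon$ vertices.

Lemma 1 now gives the required simple instance. ∎

**Remark 1.** The position $\tau$ in Lemma 6 is stored in the data, so the system has only $u^{O(\varepsilon_0^2)}$ nodes. With one node per position, the graph would be larger by a factor of about $u$ for the same $K$. The argument would then give only about $2^{\sqrt R}$ in Theorem 1. The tests are what allow so few nodes to read the whole formula.

**Remark 2.** The networks of Lemma 1 have unbounded degrees, and some of their states have no self-loop. The second feature is necessary, since Problem 1 is solvable in polynomial time when every state has a self-loop [1].

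## VI. Conclusions

Under ETH, approximating minimal actuator deletion within $n/R$ takes time exponential in $R^{1-\varepsilon}$, for well-behaved $R$ from $2^{C(\log\log n)^2}$ up to $n$. In this range, enumerating groups of inputs is therefore essentially optimal, even for strongly connected networks with dedicated unit-cost inputs. The range between $\log n$ and $2^{C(\log\log n)^2}$ remains open. In particular, we do not know whether ratio $n/\log^2n$ is attainable in polynomial time.

## References

[1] Y. Zhang and T. Zhou, "Minimal structural perturbations for network controllability: Complexity analysis," arXiv:1803.07928, 2018.

[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Automatic Control*, 1974.

[3] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, "Controllability of complex networks," *Nature*, 2011.

[4] Y. Zhang, Y. Xia and K. Liu, "Observability robustness under sensor failures: A computational perspective," arXiv:1812.07745.

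[5] S. T. McCormick, *A Combinatorial Approach to Some Sparse Matrix Problems*, Ph.D. thesis, Stanford University, 1983.

[6] G. Joret and A. Vetta, "Reducing the rank of a matroid," arXiv:1211.4853.

[7] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[8] P. Chalermsook, B. Laekhanukit and D. Nanongkai, "Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses," FOCS, 2013.

[9] M. Cygan, Ł. Kowalik and M. Wykurz, "Exponential-time approximation of weighted set cover," *Information Processing Letters*, 2009.

[10] I. Dinur, G. Kindler, R. Raz and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard," *Combinatorica*, 2003.

[11] I. Kalev and A. Ta-Shma, "Unbalanced expanders from multiplicity codes," RANDOM, 2022.

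[12] M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson, "Randomness conductors and constant-degree lossless expanders," STOC, 2002.

[13] L. Golowich, "New explicit constant-degree lossless expanders," SODA, 2024.

[14] I. Cohen, R. Roth and A. Ta-Shma, "HDX condensers," FOCS, 2023.

[15] N. Alon, O. Goldreich, J. Håstad and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Structures & Algorithms*, 1992.

[16] E. Ben-Sasson and M. Sudan, "Robust locally testable codes and products of codes," *Random Structures & Algorithms*, 2006.

[17] A. Polishchuk and D. Spielman, "Nearly-linear size holographic proofs," STOC, 1994.

[18] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Computing*, 2008.

[19] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Computer and System Sciences*, 2001.

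[20] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.
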